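# Gate Disagreements Can Preserve Plasticity Forever: SGD Escapes Strict Saddles after Any Training History

Claude

*Autonomous unpublished manuscript*

## Abstract

Long training can turn neurons into near copies of one another and so stall later learning. The usual remedies perturb or reset the weights. We prove that stochastic gradient descent (SGD) can do without them. Consider a two-layer ReLU network with $m$ unit-norm neurons and fixed output signs, trained online with constant step size $\eta$ on spherical inputs of large dimension $d$. The tasks are Lipschitz with noisy labels, and an adversary may change them at every step. If the ReLU kink is rounded over a width $\tau$ with $\eta\le\tau\le c\eta d$, then at each time, however late, all neurons are at angles $\gtrsim\eta d$ with probability $1-e^{-cd}$. For the exact ReLU the same holds for $e^{cd}$ steps. This separation suffices to leave every strict saddle. On each new task, SGD therefore finds approximate second-order stationary points with polynomially many samples, independently of its history and with no assumption on the covariance of its gradient noise. With positive output signs these points are nearly globally optimal for the norm of an unknown low-dimensional projection, and for every Lipschitz target after a polynomial rescaling. The conditions cannot be dropped: the adaptation time grows with pretraining under gradient flow, under SGD with $\tau\ge C\eta d$, and under SGD with the exact ReLU after time $e^{Cd}$.

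## 1 Introduction

Networks that have been trained for a long time often become worse at learning something new (Ash and Adams, 2020; Dohare et al., 2024). One cause is cloning. Identical neurons receive identical updates and never separate (Chen et al., 2023; Joudaki et al., 2026). Clones also expose a gap in the theory of saddle escape. That theory needs gradient noise along a direction of negative curvature, and either injects it or assumes it. At a clone, the noise has no component that could split the pair.

Zhao et al. (2026) showed that approximate clones are enough for failure. They study two ReLU units with planar inputs and noiseless labels. Pretraining shrinks the angle $\delta$ between the units, and only inputs on which the two gates disagree can reopen it. SGD stops seeing such inputs once its *disagreement budget*, equal to $\delta/\eta$ at batch size one, is small. They left wider networks and smooth activations open. Behind both problems is a more basic question: can SGD be trusted to keep learning, whatever it was trained on before?

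We show that it can, and that gate disagreements are the reason. In high dimension with noisy labels, they replenish the budget faster than any task can drain it. A budget of order one is in turn sufficient for escape from every strict saddle. The table compares recovery times on one pair of tasks after pretraining for time $T$, with an inverse-polynomial step size. Its upper bounds hold after arbitrary histories of that length.

| Dynamics | Time to recover on the new task |
|---|---|
| Gradient flow | at least $cT$ |
| SGD, rounding width $\tau\ge C\eta d$ | at least $cT$, for $T\le e^{c/\eta}$ |
| SGD, $\eta\le\tau\le c\eta d$ | $\mathrm{poly}(d)$, **for every $T$** |
| SGD, exact ReLU, $T\le e^{cd}$ | $\mathrm{poly}(d)$ |
| SGD, exact ReLU, $e^{2Cd}\le T\le e^{c/\eta}$ | at least $e^{-Cd}T$ |

**Mechanism.** A sample moves every neuron along the same input vector. Apart from normalization, it can therefore erase only about a $1/d$ fraction of the separation between two neurons. If their gates disagree, it also adds a new, almost orthogonal separation of length about $\eta\sqrt d$. For the ReLU this happens with probability of order $\delta$, so $\delta^2$ gains about $\eta^2d\,\delta$ per step. The mean field removes at most $C\eta\delta^2$. The gain wins whenever $\delta\ll\eta d$. An exponentially rare run without disagreements can still close the gap. Rounding the kink puts a floor of order $\tau$ under the disagreement probability, and then even this accident is reversible.

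**Contributions.**

- **Separation at all times** (Theorem 1), against an adaptive adversary and at widths up to exponential in $d$.
- **A second-order guarantee independent of history** (Theorem 2). The required noise is derived from the dynamics. To our knowledge this is new for multi-neuron ReLU networks even on a single task from random initialization.
- **Near-optimal risk after any history** (Theorem 3), on two classes of targets for which we prove that second-order points are nearly optimal.
- **Converse results** (Theorem 4). They show that the threshold $\tau\asymp\eta d$ and the ReLU horizon $e^{\Theta(d)}$ have the right order.

## 2 Related Work

**Plasticity and redundant neurons.** Gradient noise can attract SGD to clone sets and other saddles (Chen et al., 2023; Ziyin et al., 2023), and weight decay can reduce the effective width (Liang et al., 2026). The closest work is Zhao et al. (2026). From it we take the disagreement budget and the pairing of a one-directional source with a radial target. Their model has trained heads and weight decay, so our theorems do not contradict theirs. Remedies for plasticity loss include perturbation, resets and weight projection (Ash and Adams, 2020; Dohare et al., 2024; Lyle et al., 2024). Kim and Ghasemi (2026) obtain positive results for linear models and for networks linearized at initialization. Our neurons may move arbitrarily far.

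**Saddle escape.** Existing guarantees inject noise or assume that the noise is exciting, dispersive, or correlated with negative curvature (Pemantle, 1990; Ge et al., 2015; Daneshmand et al., 2018; Fang et al., 2019; Jin et al., 2021). Near clones, no such condition holds with constants independent of $\eta$. We borrow two ideas from Jin et al. (2021): coupling two trajectories, and converting movement into descent. Our coupling exchanges a single label, and it tolerates discontinuous sample gradients.

**Separation under common noise.** The $\eta^2d$ term above is familiar from the order-parameter equations of Saad and Solla (1995). Negative moments of distances are a standard tool for stochastic flows (Baxendale and Stroock, 1988). For rough flows, the choice between coalescence and splitting is known to depend on dimension (Le Jan and Raimond, 2002). We prove a one-step inequality for the discrete recursion that is uniform over tasks.

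**Landscapes.** ReLU networks have spurious local minima in general (Safran and Shamir, 2018). Xie et al. (2017) show that stationary points are good if the neurons are sufficiently diverse. In Theorem 3(b), diversity is deduced from the second-order condition, using the neuron-splitting directions of Fukumizu and Amari (2000).

## 3 Setting and Main Results

**Model, tasks, and training.** Let $X$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm. For $\theta=(u_1,\dots,u_m)\in(S^{d-1})^m$ and fixed signs $a_i\in\{\pm1\}$, put
$$
f_\theta(x)=\frac1m\sum_{i=1}^m a_i\,\sigma_\tau(u_i\cdot x),\qquad \sigma_\tau(z)=\mathbb E\,(z-\tau U)_+ ,
$$
where $U$ is uniform on $[-1,1]$ and $0\le\tau\le1$. The gate $g=\sigma_\tau'$ rises linearly from $0$ to $1$ on $[-\tau,\tau]$. Up to a shift, $\sigma_\tau$ is the Huberized ReLU (Chatterji et al., 2021). For $\tau=0$ it is the ReLU, with $g(z)=\mathbf 1_{z>0}$.

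Fix $B\ge1$ and $\nu>0$. A *task* is a law for the label $Y=\varphi(X)+\xi$ such that
$$
\varphi\text{ is $B$-Lipschitz},\quad |\mathbb E\varphi|\le B,\quad |\xi|\le B,\quad \mathbb E[\xi\mid X]=0,\quad \mathbb E[\xi^2\mid X]\ge\nu^2 .
$$
Its risk is $R(\theta)=\|f_\theta-\varphi\|^2$ and its objective is $F=\frac m2R$. The constants $c,C>0$ depend only on $B$ and $\nu$ and may change between occurrences.

Before each step, an adversary who knows the whole past chooses a task. One fresh sample is drawn, and spherical online SGD (as in Ben Arous et al., 2021) sets
$$
u_i^+=\frac{w_i}{|w_i|},\qquad w_i=u_i+\eta\,a_i\,r\,g(u_i\cdot X)\,X,\qquad r=Y-f_\theta(X). \tag{1}
$$
Step $n$ occurs at time $n\eta$. Gradients and Hessians of $F$ are Riemannian, and gradient flow is $\dot\theta=-\nabla F$.

**Initialization and horizon.** Let $\delta_{ij}$ be the sine of the angle between $u_i$ and $u_j$. The budget of the network is
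$$
\Gamma(\theta)=\min_{i\ne j}\delta_{ij}/\eta .
$$
For a small constant $c_0$ depending only on $B$ and $\nu$, assume
$$
d\ge 1/c_0,\qquad m\le e^{c_0d},\qquad e^{-c_0d}\le\eta\le c_0/d,\qquad \tau\le c_0\eta d,\qquad \Gamma(\theta_0)\ge d. \tag{A}
$$
Uniform random initialization meets the last condition with probability at least $1-m^2e^{-d/8}$. Define
$$
H=\infty\ \text{ if }\tau\ge\eta,\qquad H=e^{c_0d}\ \text{ if }0\le\tau<\eta .
$$

**Theorem 1 (The budget persists).** *Under (A), for every adversary and every integer $n\le H$,*
$$
\mathbb P\big(\Gamma(\theta_n)\le c_0d\big)\le e^{-c_0d}.
$$

**Learning a new task.** A *window* is a deterministic range of steps $n_0\le n<n_0+N$, with $n_0+N\le H$, during which the task does not change. That task may depend on everything before step $n_0$. Call $\theta$ an *$\varepsilon$-second-order point* if $|\nabla F(\theta)|\le\varepsilon$ and $\nabla^2F(\theta)\succeq-\varepsilon I$.

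**Theorem 2 (Saddle escape after any history).** *Assume (A) and let $0<\varepsilon<1$. In every window, the expected fraction of iterates that are not $\varepsilon$-second-order points of the current task is at most*
$$
\Big(\frac{md\log(1/\eta)}{\varepsilon}\Big)^{C}\Big(\eta+\frac1{\eta N}\Big).
$$

The bound does not involve $n_0$. For example, take $\eta=(\varepsilon/(md))^{C'}$ with $C'$ large, and take $\tau=\eta$. Subject to (A), the fraction is then at most $\varepsilon$ in every window of $\eta^{-2}$ steps along an infinite sequence of tasks.

For the next result let all $a_i=1$. Every ReLU network of our form, of any width, then equals the constant $\mu_d=\mathbb E(X_1)_+$ plus a linear function plus a centered even function. Let $R_*$ be the squared distance from $\varphi$ to this affine space. It is a lower bound on the risk of all these networks.

**Theorem 3 (Near-optimal risk after any history).** *Assume (A) and $a_i=1$ for all $i$. Let $\bar R$ be the expected risk averaged over a window, and put*
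$$
\mathrm{Err}=(md\log(1/\eta))^C\big(\eta+1/(\eta N)\big).
$$

**(a)** *Let $\varphi(x)=\mathbb E_u(u\cdot x)_+$, with $u$ uniform on the unit sphere of a subspace $\mathcal P$ of dimension $p\ge2$. Thus $\varphi$ is a multiple of the norm of the projection onto $\mathcal P$. Then*
$$
\bar R\le Cp\,(1/m+1/d)^{1/6}+\mathrm{Err}.
$$

**(b)** *Let $k\ge1$ be an integer, let $d$ be large in terms of $k$, and let $m^{-1/2}\le\alpha\le d^{-4k-16}$. For every task with $\alpha$-Lipschitz $\varphi$,*
$$
\bar R\le R_*+10\alpha^2/k+\mathrm{Err}.
$$

With $p=2$, part (a) is a multiple of the target of Zhao et al. (2026), placed in an unknown plane. Part (b) covers every shape of target at a polynomially small amplitude. Suppose $\varphi=\mu_d+\alpha h$ with $h$ even, centered and $1$-Lipschitz. Then $\alpha^{-1}(f_\theta-\mu_d)$ learns $h$ to squared error $O(1/k)$, and width and sample size $d^{O(k)}$ suffice.

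**Outside these conditions.** Keep $a_i=1$. Let the source task be $\varphi(x)=Ax_1$ with noise $\xi=\pm1$, where $A$ is a large absolute constant and $B\ge A$. Start with $|u_{i1}|\le1/2$ for all $i$, and train on the source for time $T$. Then switch to any task with even $\varphi$. Let $t_{\rm rec}$ be the time from the switch until $R<1/8$.

**Theorem 4 (Recovery slows with pretraining).** *Let $d\ge C$, $m\le e^d$ and $T\ge C$. Gradient flow has $t_{\rm rec}\ge cT$ for every $\tau\in[0,1]$. If $\eta\le c/d$ and $T\le e^{c/\eta}$, then with probability at least $0.99$, SGD has*

**(a)** *$t_{\rm rec}\ge cT$ when $C\eta d\le\tau\le1$;*

**(b)** *$t_{\rm rec}\ge e^{-Cd}T$ when $\tau=0$ and $T\ge e^{2Cd}$.*

For the table in Section 1, take the target of Theorem 3(a) with $p=2$. Let $m$ be a large constant and let $\eta=d^{-C'}$ with $C'$ large. A window of polynomial length gives $\bar R\le1/800$. By Markov's inequality, SGD recovers within it with probability at least $0.99$.

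## 4 Separation Is Created on the Gate Boundary

This section proves Theorem 1. One-step expectations are conditional on the past. The error $r$ enters only through
$$
|r|\le C\sqrt d,\qquad \mathbb E\exp(r^2/C)\le2,\qquad \mathbb P(|r|\ge\nu/2\mid X)\ge c. \tag{2}
$$
The first two bounds hold because $\varphi-f_\theta$ is $(B+1)$-Lipschitz with bounded mean. For the third, let $Y'$ be a conditionally independent copy of $Y$ given $X$. Since $\mathbb E[(Y-Y')^2\mid X]\ge2\nu^2$ and $|Y-Y'|\le2B$,
$$
\mathbb P(|Y-Y'|\ge\nu\mid X)\ge\nu^2/(4B^2). \tag{3}
$$
On this event, at least one of the two errors has size at least $\nu/2$.

**Coordinates.** Fix $i\ne j$ with $\delta=\delta_{ij}=|u_i\wedge u_j|>0$. Let $\Pi$ be the plane of the two units, and let $\rho$ be the length of the projection of $X$ onto $\Pi$. The polar angle of this projection is uniform. It is independent of $\rho$ and of the component of $X$ orthogonal to $\Pi$. Put
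$$
\Xi=(1-\rho^2/d)^{1/2},\qquad S=(|r|+\rho)^2 .
$$
Then $\mathbb P(\Xi\le t)=t^{d-2}$ on $[0,1]$, so $\mathbb E\,\Xi^{-\beta}=(d-2)/(d-2-\beta)$ for $\beta<d-2$. Also $\mathbb E\exp(S/C)\le2$ and $S\le Cd$. We take $\eta d\le1$ small enough that $\eta S\le1/2$.

Write $w_i=u_i+\lambda_iX$ and $z=|\lambda_ju_i-\lambda_iu_j|$. We have
$$
w_i\wedge w_j=u_i\wedge u_j+(\lambda_ju_i-\lambda_iu_j)\wedge X .
$$
Its components in $\Pi\wedge\Pi$ and $\Pi\wedge\Pi^\perp$ are orthogonal. Hence
$$
|w_i\wedge w_j|^2\ \ge\ (\delta-z\rho)_+^2+z^2(d-\rho^2)\ \ge\ \delta^2\,\Xi^2, \tag{4}
$$
where the last step minimizes over $z$. Moreover,
$$
|w_i|^2\le1+2\eta|r|\rho+\eta^2dr^2\le e^{\eta S}. \tag{5}
$$
In particular, the new separation always satisfies $\delta_+\ge\delta\,\Xi/2$.

**Lemma 5 (One-step repulsion).** *There are constants $\kappa,c_1\in(0,1]$ with the following property for large $d$. If $Q=(\delta+\tau)/\eta$ lies in $[1,c_1d]$, then on every task*
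$$
\mathbb E\,(\delta/\delta_+)^{\kappa Q}\le1-c\eta .
$$

*Proof.* We take $c_1\le1/100$, so that $\delta+\tau\le1/100$. Write $g_i=g(u_i\cdot X)$. Call the pair *aligned* if $a_i=a_j$ and $u_i\cdot u_j\ge0$. For an aligned pair, let $\mathcal G=\{g_i\ne g_j\}$ and $q=\delta+\tau$. For any other pair, let $\mathcal G$ be the sure event and $q=1$. In both cases $q\ge\eta Q\ge\eta$.

*Agreeing inputs.* Outside $\mathcal G$ we have $\lambda_i=\lambda_j$ and $|u_i-u_j|\le\sqrt2\,\delta$. Thus $z\rho\le\eta\delta S/2$, and (4) and (5) give $\delta_+\ge\delta e^{-2\eta S}$. For an aligned pair, $\mathcal G$ forces $|u_i\cdot X|\le\tau+\sqrt2\,\delta\rho$. Hence, for every pair,
$$
\mathbb P(\mathcal G\mid\rho)\le2q(1+1/\rho). \tag{6}
$$

*Separating inputs.* We construct $\mathcal E\subset\mathcal G$ with $\mathbb P(\mathcal E)\ge cq$ on which $\rho\le2$ and $z\ge\nu\delta/(8Q)$. In all cases require $1\le\rho\le2$ and $|r|\ge\nu/2$. By (2), these requirements cost only a constant factor.

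For an aligned pair, choose the polar angle $\phi$ so that
$$
u_i\cdot X=\rho\sin\phi,\qquad u_j\cdot X=\rho\sin(\phi-\arcsin\delta),
$$
and require $0<\phi\le q/4$. The interval $[u_j\cdot X,\,u_i\cdot X]$ then has length at least $\delta/2$, and its interior meets $[0,\tau/2]$. Therefore $g_i-g_j\ge\delta/(4q)$. Now use $z\ge\eta|r|(g_i-g_j)$.

For any other pair, require $u_i\cdot X\ge1/2$. If $u_i\cdot u_j<0$, the gates are $1$ and $0$. Otherwise both gates are $1$ and the output signs differ. Either way $z\ge\eta|r|$.

On $\mathcal E$, the ratio $\zeta=z/\delta$ is at least $16/d$ once $c_1$ is small. So (4) gives
$$
|w_i\wedge w_j|^2\ge\delta^2\big(1-4\zeta+(d-4)\zeta^2\big)\ge\delta^2\big(1+c_2d/Q^2\big),\qquad c_2=\nu^2/128 .
$$

*Combining the cases.* Put $\beta=\kappa Q$ and $\Theta=1-(1+c_2d/Q^2)^{-\beta/2}$. We have shown that
$$
(\delta/\delta_+)^\beta\le e^{2\beta\eta S}Z,\qquad Z=1+(\Xi^{-\beta}-1)\mathbf 1_{\mathcal G}-\Theta\mathbf 1_{\mathcal E}\le\Xi^{-\beta}.
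$$
Both $\beta\eta$ and $\beta/d$ are at most $\kappa c_1$. For small $c_1$, Cauchy–Schwarz gives
$$
\mathbb E\big[(e^{2\beta\eta S}-1)\Xi^{-\beta}\big]\le C\beta\eta\le C\kappa q .
$$
Next, $\mathbb E(\Xi^{-\beta}-1)\le C\beta/d$, and $\Xi^{-\beta}-1\le C\beta\rho^2/d$ when $\rho\le1$. Together with (6), this gives $\mathbb E[(\Xi^{-\beta}-1)\mathbf 1_{\mathcal G}]\le C\kappa q$. Consequently
$$
\mathbb E(\delta/\delta_+)^\beta\le1+q\,(C_3\kappa-c_3\Theta),
$$
where $C_3$ and $c_3$ do not depend on $\kappa$ or on the small constant $c_1$.

Fix $\kappa=\min\{1,c_3/(4C_3)\}$. The function $Q\mapsto Q\log(1+c_2d/Q^2)$ first increases and then decreases, so its minimum on $[1,c_1d]$ is at an endpoint. As $d\to\infty$, the endpoint values tend to $\infty$ and $c_2/c_1$. Taking $c_1$ small and then $d$ large gives $\Theta\ge1/2$. The expectation is then at most $1-c_3q/4\le1-c_3\eta/4$. ∎

*Proof of Theorem 1.* Fix a pair. Put $s=\delta/\eta$, $\omega=\tau/\eta$, $s_*=c_1d/16$ and
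$$
V(s)=(s_*/s)^{\kappa\omega}\,e^{-\kappa(s-s_*)} .
$$
This function is decreasing, and $V(s_*)=1$. Take $c_0\le c_1/16$.

Since $s_+-s\ge s\log(s_+/s)$, we have $V(s_+)/V(s)\le(s/s_+)^{\kappa(s+\omega)}$. Lemma 5 therefore gives
$$
\mathbb EV(s_+)\le(1-c\eta)V(s)\qquad\text{if } s\le8s_*\text{ and }s+\omega\ge1 .
$$
If $s>8s_*$, then $s_+\ge4s_*\Xi$. The law of $\Xi$ gives
$$
\mathbb EV(s_+)\le V(2s_*)+e^{\kappa s_*}\,\mathbb E[\Xi^{-\kappa\omega};\ \Xi\le1/2]\le e^{-\kappa s_*}+e^{\kappa s_*}2^{-d/2}\le2e^{-\kappa s_*}.
$$
Initially $V\le e^{-\kappa s_*}$.

If $\tau\ge\eta$, these two cases cover every state. Hence $\sup_n\mathbb EV(s_n)\le C\eta^{-1}e^{-\kappa s_*}$. If $\tau<\eta$, stop the process when $s_n\le s_*$ first holds. Since $s_*\ge1$, the stopped expectation is at most $(2n+1)e^{-\kappa s_*}$.

In both cases, Markov's inequality and a union bound over pairs give, for $n\le H$,
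$$
\mathbb P(\Gamma(\theta_n)\le s_*)\le C\exp\big(3c_0d-\kappa c_1d/16\big).
$$
This is at most $e^{-c_0d}$ for small $c_0$ and $d\ge1/c_0$. ∎

## 5 Proof Overview

Theorem 1 keeps the neurons only of order $\eta d$ apart. The noise that splits a pair is then much weaker than the noise that moves it as a whole. A lower bound on variance is therefore not enough for the usual escape arguments.

Section 6 uses the *size* of individual disagreements instead. For any direction $v$, changing one label moves the iterate by $\eta/\mathrm{poly}$ along $v$, with probability $\eta/\mathrm{poly}$ per step. We exchange the label at the first such step and obtain a second trajectory with the same law. If $v$ has the most negative curvature, the expected difference between the trajectories grows exponentially. One of them must then leave the saddle with inverse-polynomial probability. The descent inequality limits how often this can happen, which proves Theorem 2.

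Appendix A supplies regularity. Appendix B proves Theorem 3 from the second-order conditions. Appendix C proves Theorem 4.

## 6 Proof of the Escape Guarantee

### 6.1 Noise in Every Direction

Let $L_0=(md)^C$ with $C$ sufficiently large. Let $\tilde F(w)=F(w_1/|w_1|,\dots,w_m/|w_m|)$. On the product of spheres, the Euclidean gradient of $\tilde F$ is $\nabla F$.

**Lemma 6 (Regularity).** **(a)** *Where $1/2\le|w_i|\le2$ for all $i$, the function $\tilde F$, its gradient and its Hessian are bounded by $L_0$. They are $L_0$-Lipschitz jointly in $(w,\tau)$.*

**(b)** *The update (1) has the form $\theta^+=\theta+\eta h(\theta)+\eta^2\mathcal R(\theta)$, where*
$$
h_i=a_i\,r\,g(u_i\cdot X)(I-u_iu_i^\top)X,\qquad \mathbb Eh=-\nabla F,\qquad |h|,|\mathcal R|\le L_0 .
$$
*For two states updated with the same sample,*
$$
\mathbb E|h(\theta)-h(\theta')|+\mathbb E|\mathcal R(\theta)-\mathcal R(\theta')|\le L_0|\theta-\theta'| .
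$$

**Lemma 7 (A unit budget excites every direction).** *Let $\eta\le1/L_0$, $\tau\le\eta d$ and $\Gamma(\theta)\ge1$. Let $v=(v_1,\dots,v_m)$ be tangent at $\theta$, with $1/2\le|v|\le1$. Then*
$$
\psi(x)=\sum_ja_j\,g(u_j\cdot x)\,v_j\cdot x\qquad\text{satisfies}\qquad \mathbb P\big(|\psi(X)|\ge1/L_0\big)\ge\eta/L_0 .
$$

*Proof.* Choose $i$ with $|v_i|\ge1/(2\sqrt m)$. Write $X=x(t)=tu_i+\sqrt{d-t^2}\,\Omega$. Here $\Omega$ is uniform on the unit sphere of $u_i^\perp$ and is independent of $t$. On $[-1,1]$, the density of $t$ is at least $c$, and $|x'|\le2$ and $|x''|\le1$. For fixed $t$ in this range and a unit vector $y\perp u_i$, the density of $y\cdot x(t)$ is at most $1/2$.

Let $s=\eta/(100m)$ and fix $t\in(\tau,\tau+s/2)$. Since $\delta_{ij}\ge\eta$, each $u_j\cdot x(t)$ with $j\ne i$ has density at most $1/(2\eta)$. With probability at least $1/3$ over $\Omega$, both of the following hold:

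- no $u_j\cdot x(t)$ with $j\ne i$ lies within $2s$ of $\tau$ or $-\tau$;
- $|v_i\cdot x(t)|\ge|v_i|/2$.

On this event, consider the second difference $\psi(x(t+s))-2\psi(x(t))+\psi(x(t-s))$. Put $\bar\tau=\max\{\tau,s\}$.

For $j\ne i$, the gate is either constant along this arc or affine with slope $1/(2\tau)$. The second case requires $\tau\ge s$. So term $j$ contributes at most $C\sqrt d\,s^2/\bar\tau$ in absolute value.

For unit $i$, we have $g(t)=g(t+s)=1$ and $1-g(t-s)\ge s/(4\bar\tau)$. Also $|v_i\cdot x(t-s)|\ge1/(8\sqrt m)$, and the second difference of $v_i\cdot x$ is at most $s^2$ in absolute value. The whole second difference therefore has absolute value at least
$$
\frac s{\bar\tau}\Big(\frac1{32\sqrt m}-Cm\sqrt d\,s\Big)\ge\frac1{100md}\cdot\frac1{64\sqrt m}.
$$
So $|\psi|\ge1/L_0$ at one of the three points. Integrating over $t$ gives probability at least $cs$. ∎

### 6.2 Exchanging One Label

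Set
$$
L=L_0^4,\qquad M=\Big\lceil\frac{2\log(1/\eta)}{\varepsilon\eta}\Big\rceil,\qquad \ell=M\eta,\qquad r_0=\frac1{24L^3\ell^2},\qquad M_0=\lfloor1/\eta\rfloor .
$$
Then $\ell\ge1$, $r_0\le\varepsilon$ and $M_0\le M$. We may assume $\eta\le r_0$, since otherwise the bound in Theorem 2 exceeds one. Call $\theta$ a *saddle state* if $|\nabla F(\theta)|\le r_0$ and $\nabla^2F(\theta)$ has an eigenvalue below $-\varepsilon$.

**Proposition 8 (Budget implies escape).** *Run (1) on a fixed task from a saddle state, relabeled $\theta_0$. Let $\mathcal X$ be the event that $|\theta_n-\theta_0|>r_0$ for some $n\le2M$. Then*
$$
\mathbb P(\mathcal X)\ge\frac{\bar p}{1152\,L^5\ell^2},\qquad \bar p=\frac1{M_0}\sum_{n<M_0}\mathbb P(\Gamma(\theta_n)\ge1).
$$

*Proof.* Let $\mathcal B$ be the ball of radius $r_0$ about $\theta_0$. Let $\mathcal H$ be $\nabla^2F(\theta_0)$, extended by zero on the normal space. Write $-\gamma$ for its least eigenvalue and $v$ for a corresponding unit eigenvector.

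*The twin trajectory.* With each sample $(X_n,Y_n)$, draw a conditionally independent second label $Y_n'$. Call step $n$ a *kick* if the updates of $\theta_n$ under the two labels differ by at least $\eta/L$ along $v$.

By Lemma 6(b), this difference is $\eta(Y_n-Y_n')\psi(X_n)$ up to an error of $2\eta^2L_0$. Here $\psi$ is formed from the tangent projection of $v$ at $\theta_n$, which has norm at least $1/2$ when $\theta_n\in\mathcal B$. By Lemma 7 and (3), a kick has conditional probability at least $\eta/L$ whenever $\theta_n\in\mathcal B$ and $\Gamma(\theta_n)\ge1$.

Let $n_*$ be the first $n$ that is a kick or has $\theta_n\notin\mathcal B$. Then
$$
\mathbb P(n_*<M_0)\ge\frac\eta L\sum_{n<M_0}\mathbb P\big(n_*\ge n,\ \Gamma(\theta_n)\ge1\big)\ge\frac{\eta M_0}L\big(\bar p-\mathbb P(n_*<M_0)\big).
$$
Hence $\mathbb P(n_*<M_0)\ge\bar p/(4L)$.

The event $\{n_*=n\}$ is unchanged when $Y_n$ and $Y_n'$ are exchanged. Exchanging the two labels at step $n_*$ therefore preserves the law of the sample sequence. The resulting trajectory $\theta'$ has the same law as $\theta$.

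It remains to prove the following. Given the past through a step $n_*<M_0$, at least one of the two trajectories leaves $\mathcal B$ by step $2M$ with probability at least $(12L^2\ell)^{-2}$. This is immediate if $\theta_{n_*}\notin\mathcal B$, so suppose that $n_*$ is a kick.

*Growth of the difference.* Put $D_j=\theta_{n_*+1+j}-\theta'_{n_*+1+j}$. Then $|D_0|\le\eta L$ and $|v\cdot D_0|\ge\eta/L$.

Differentiating the identity $w_i\cdot\nabla_{w_i}\tilde F=0$ shows that $\nabla^2\tilde F(\theta_0)$ has norm at most $r_0$ on the normal space. It is thus within $2r_0$ of $\mathcal H$. While both trajectories are in $\mathcal B$, Lemma 6 gives the conditional bounds
$$
\big|\mathbb ED_{j+1}-(I-\eta\mathcal H)D_j\big|\le\eta Lr_0|D_j|,\qquad \mathbb E|D_{j+1}-D_j|^2\le\eta^2L|D_j|. \tag{7}
$$
The second bound is linear in $|D_j|$ because gates can jump.

Let $Z_j=(1+\eta\gamma)^{-j}D_j$, frozen at the first $j$ for which either trajectory is outside $\mathcal B$. Let $y_j^2=\mathbb E|Z_j|^2$. The operator norm of $I-\eta\mathcal H$ is $1+\eta\gamma$, so (7) gives
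$$
y_{j+1}^2\le(1+\eta Lr_0)^2y_j^2+\eta^2Ly_j .
$$
Thus $y_{j+1}\le(1+\eta Lr_0)y_j+\eta^2L$, and $y_j\le6\eta L\ell$ for $j\le M$. Since $v$ is an eigenvector, (7) also gives
$$
|\mathbb E\,v\cdot Z_M-v\cdot D_0|\le\ell Lr_0\cdot6\eta L\ell=\eta/(4L).
$$
If both trajectories stay in $\mathcal B$ through $j=M$, then
$$
|Z_M|\le2r_0(1+\eta\varepsilon)^{-M}\le2r_0\eta\le\eta/(4L).
$$
The complementary event therefore contributes at least $\eta/(2L)$ to $\mathbb E|Z_M|$. By Cauchy–Schwarz, its probability is at least $(12L^2\ell)^{-2}$. ∎

### 6.3 Counting Saddle States

*Proof of Theorem 2.* Lemma 6 gives
$$
\mathbb EF(\theta_{n+1})\le\mathbb EF(\theta_n)-\eta\,\mathbb E|\nabla F(\theta_n)|^2+L\eta^2 .
$$
Summing over the window,
$$
\mathsf G:=\frac1N\sum_n\mathbb E|\nabla F(\theta_n)|^2\le L\Big(\eta+\frac1{\eta N}\Big). \tag{8}
$$
The expected fraction of iterates with $|\nabla F|>r_0$ is at most $\mathsf G/r_0^2$. Every other iterate that is not an $\varepsilon$-second-order point is a saddle state.

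Discard the last $2M$ steps of the window, which form a fraction at most $2\ell/(\eta N)$. For each remaining $n$, let $\mathcal X_n$ be the event that the iterates move more than $r_0$ from $\theta_n$ within $2M$ steps. Split this displacement into drift, martingale and remainder. Cauchy–Schwarz and Doob's inequality give
$$
r_0^2\,\mathbb P(\mathcal X_n)\le C\ell\eta\sum_{j<2M}\mathbb E|\nabla F(\theta_{n+j})|^2+C\ell^2L\eta .
$$
Hence $N^{-1}\sum_n\mathbb P(\mathcal X_n)\le C\ell^2r_0^{-2}(\mathsf G+L\eta)$.

Now apply Proposition 8 conditionally at step $n$, take expectations, and use Theorem 1. This gives
$$
\mathbb P(\theta_n\text{ is a saddle state})\le1152\,L^5\ell^2\,\mathbb P(\mathcal X_n)+e^{-c_0d}.
$$
Average over $n$ and use (8) and $e^{-c_0d}\le\eta$. The quantities $L$, $\ell$ and $1/r_0$ are all polynomial in $md\log(1/\eta)/\varepsilon$, which proves the theorem. ∎

## 7 Conclusion and Future Work

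With noisy labels and large input dimension, gate disagreements give each neuron the individual perturbation that plasticity remedies and saddle-escape algorithms otherwise add by hand. For the exact ReLU this protection lasts for time $e^{\Theta(d)}$. Rounding the kink at the scale of the step size makes it permanent. Rounding it over a width much larger than $\eta d$ destroys it.

**Scope and extensions.** The theorems use one sample per step, spherical inputs, label noise, unit-norm neurons and fixed output signs. The last two assumptions exclude vanishing units, which are a separate cause of plasticity loss. The polynomial exponents are not optimized. Outside the classes in Theorem 3, the guarantee is second-order stationarity only. Trained heads, deeper networks, larger batches, and the infinite horizon for $0<\tau<\eta$ remain open.

## Appendix A: Regularity

*Proof of Lemma 6.* **(a)** Normalization is smooth, so it suffices to treat $F$ defined by the same formula at unnormalized weights $w$. Its gradient in $w_i$ is $-a_i\mathbb E_U\,\mathcal A(w_i,\tau U;w)$, where
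$$
\mathcal A(v,t;w)=\mathbb E\big[(\varphi-f_w)(X)\,\mathbf 1_{v\cdot X>t}\,X\big].
$$
Let $p_v$ be the density of $v\cdot X$. By the coarea formula, the derivative of $\mathcal A$ in $v$ is
$$
p_v(t)\,\mathbb E\big[(\varphi-f_w)(X)\,XX^\top\mid v\cdot X=t\big].
$$
For $|t|\le1$ and $1/2\le|v|\le2$, the density is Lipschitz in $(v,t)$. Two slices whose parameters differ by $s$ are carried onto each other by a rotation, a shift and a rescaling. This map preserves the uniform law and moves points by at most $C\sqrt d\,s$. The integrand is Lipschitz in $(x,w,\tau)$ with a polynomial constant, so the derivative is too.

The derivative of $\mathcal A$ in $w_j$, through $f_w$, is
$$
-\frac{a_j}m\,\mathbb E\big[\mathbf 1_{v\cdot X>t}\,\mathbf 1_{w_j\cdot X>\tau U'}\,XX^\top\big],
$$
where $U'$ is an independent copy of $U$. Changing the parameters of either indicator by $s$ changes its value with probability at most $C\sqrt d\,s$. This derivative is therefore Lipschitz as well. All the expressions above are polynomially bounded.

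**(b)** Put $b_i=a_ir\,g(u_i\cdot X)X$, so that $\eta|b_i|\le C\eta d\le1/2$. Taylor's formula for $\pi(w)=w/|w|$ gives the stated $h$, with
$$
\mathcal R_i=\int_0^1(1-s)\,D^2\pi(u_i+s\eta b_i)[b_i,b_i]\,ds .
$$
Both $h_i$ and $\mathcal R_i$ are bounded and Lipschitz in $(u_i,b_i)$, with polynomial constants. The indicator estimate in (a) gives $\mathbb E|b_i(\theta)-b_i(\theta')|\le(md)^C|\theta-\theta'|$. ∎

## Appendix B: Second-Order Points Are Nearly Optimal

**Reduction.** Apply Theorem 2 with $\varepsilon=1/(4m)$. Since $R\le C$, the exceptional iterates contribute at most $\mathrm{Err}$. We may assume $L_0\tau\le1/(4m)$, because otherwise Theorem 3 is trivial. By Lemma 6(a), the other iterates are then $1/(2m)$-second-order points for the exact ReLU. Setting $\tau=0$ changes their risk by at most $C\eta d$, which is absorbed into $\mathrm{Err}$. It suffices to bound the risk at one such point, with $\tau=0$.

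Write $\sigma_u(x)=(u\cdot x)_+$, $\bar r=\varphi-f$ and $G(u)=\langle\bar r,\sigma_u\rangle$. We have $\langle\sigma_u,\sigma_{u'}\rangle=J(u\cdot u')$, where the arc-cosine kernel (Cho and Saul, 2009) satisfies
$$
J(0)=\frac1{2\pi},\qquad J'(0)=\frac14,\qquad J''(s)=\frac1{2\pi\sqrt{1-s^2}} .
$$
Its Taylor coefficients $J_l$ are positive for $l=1$ and for even $l$, and they vanish otherwise.

Replacing the single unit $u_i$ by $u$ changes $F$ by
$$
G(u_i)-G(u)+\frac1{2m}\|\sigma_u-\sigma_{u_i}\|^2 .
$$
Along a unit-speed geodesic from $u_i$, the last term has second derivative $1/(2m)$ at the start. Hence
$$
|\nabla G(u_i)|\le1/m,\qquad \nabla^2G(u_i)\preceq I/m\qquad\text{for all }i. \tag{9}
$$

### B.1 Proof of Theorem 3(a)

Put $\beta=1/m+1/d$. We may assume $p\le d/2$, since otherwise the bound is trivial.

*Symmetry.* Let $E$ be a standard generator of rotations of $\mathcal P$, and let $f_s=f\circ e^{-sE}$. Because $\varphi$ is invariant,
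$$
\frac1m\sum_iG(e^{sE}u_i)=\text{const}+\tfrac12\|f_s-f\|^2 .
$$
Differentiate twice at $s=0$ and sum over the generators. They satisfy $\sum_EE^2=-(p-1)P_{\mathcal P}$, where $P_{\mathcal P}$ is the orthogonal projection. So (9) gives
$$
\sum_E\big\|\partial_sf_s|_{s=0}\big\|^2\le2(p-1)/m .
$$
The spectral gap of $S^{p-1}$ is $p-1$. Hence $f$ is within $\sqrt{2/m}$ of its average over rotations of $\mathcal P$. The same argument applies to $\mathcal P^\perp$. The average $\bar f$ over both groups therefore satisfies $\|f-\bar f\|\le C\sqrt\beta$.

*Alignment.* Put $t=|P_{\mathcal P}u|$, $t_i=|P_{\mathcal P}u_i|$ and $M_l=m^{-1}\sum_it_i^l$. Let $\omega$ be one coordinate of a uniform unit vector in $\mathcal P$. Replace $f$ by $\bar f$ in $G$, and drop the $\mathcal P^\perp$ part of each inner product. That part has mean absolute value $O(d^{-1/2})$, and $J$ is Lipschitz. Uniformly in $u$, we obtain
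$$
G(u)=\sum_{l\ge1}J_{2l}\,\mathbb E[\omega^{2l}]\,(1-M_{2l})\,t^{2l}+O(\sqrt\beta). \tag{10}
$$
All the coefficients are nonnegative.

Let $D=1-M_2$, and choose $i$ with $1-t_i^2\ge D$. Rotating $u_i$ toward $\mathcal P$ by an angle $s\le D$ raises $t^2$ by at least $\sin^2s$. By (10), $G$ increases by at least $cDs^2/p-C\sqrt\beta$.

Along a great circle, $y=u\cdot u'$ satisfies $y''=-y$ and $y'^2\le1-y^2$. The formula for $J''$ then shows that $(J\circ y)''$ is $2$-Lipschitz. Since $G$ is a difference of two averages of such functions, (9) bounds its increase by $C\beta+Cs^3$.

Taking $s$ to be a small constant times $D/p$ gives $(D/p)^3\le C\sqrt\beta$. Finally, $u_i$ lies within $\sqrt{2(1-t_i^2)}$ of the unit sphere of $\mathcal P$, so $\|\bar f-\varphi\|\le\sqrt{2D}$. Hence $R\le Cp\beta^{1/6}$. ∎

### B.2 Proof of Theorem 3(b)

Identify the input sphere with $S^{d-1}$, and let $h_j$ be the degree-$j$ harmonic component of a function $h$. Put $\Lambda_j=j(j+d-2)$ and
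$$
\mathcal D(h,h')=\sum_j\Lambda_j\langle h_j,h_j'\rangle,\qquad \mathcal D(h):=\mathcal D(h,h)\le d\,\mathrm{Lip}(h)^2 .
$$
We use the following standard facts (Atkinson and Han, 2012; Bach, 2017).

- For $h$ of degree $j$, we have $\langle h,\sigma_u\rangle=b_jh(u)$. The multiplier $b_j$ vanishes for odd $j\ge3$. Otherwise $|b_j|\ge c_jd^{-j/2}$, where $c_j>0$ depends only on $j$.
- With $s_j=\|(\sigma_u)_j\|$, we have $\langle(\sigma_u)_j,(\sigma_{u'})_j\rangle=s_j^2P_j(u\cdot u')$. Here $P_j(y)=\mathbb E(y+\mathrm i\sqrt{1-y^2}\,Z)^j$, and $Z$ is one coordinate of a uniform point on $S^{d-2}$.

Let $K=2k+8$, so that $\alpha\le d^{-2K}$. Write $\|h\|_m^2=m^{-1}\sum_i|h(u_i)|^2$. Constants $C_k$ depend only on $k$.

*Step 1: the Laplacian of $G$ is small at the neurons.* We have $\Delta G(u)=-\mathcal D(\bar r,\sigma_u)$, and (9) gives $\Delta G(u_i)\le d\alpha^2$. Averaging over $i$,
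$$
\mathcal D(f)-\mathcal D(\varphi,f)=\frac1m\sum_i\Delta G(u_i)\le d\alpha^2 .
$$
Since $\mathcal D(\varphi)\le d\alpha^2$, it follows that
$$
\mathcal D(f)\le4d\alpha^2,\qquad \mathcal D(\bar r)\le9d\alpha^2,\qquad \|f-\mu_d\|\le3\alpha,\qquad \sum_j\Lambda_j\|\bar r_j\|s_j\le3d\alpha. \tag{11}
$$
In particular $|\Delta G|\le3d\alpha$, and the average of $\Delta G(u_i)$ is at least $-2d\alpha^2$. The average of $|\Delta G(u_i)|$ is therefore at most $4d\alpha^2$. We conclude that
$$
\|\Delta G\|_m^2\le12d^2\alpha^3,\qquad \|\nabla G\|_m\le\alpha^2. \tag{12}
$$

*Step 2: the neurons equidistribute.* For $h$ of even degree $j\ge2$, we have $m^{-1}\sum_ih(u_i)=\langle h,f\rangle/b_j$. By (11), every even polynomial $q$ of degree at most $2K$ therefore satisfies
$$
\Big|\frac1m\sum_iq(u_i)-\mathbb Eq\Big|\le C_kd^K\alpha\,\sup|q|. \tag{13}
$$

*Step 3: high degrees are negligible at the neurons.* In the integral formula for $P_j$, the base has modulus at most one. For $j>K$ this gives $P_j(y)^2\le C_k(y^{2K}+d^{-K})$. Applying (13) to $(u\cdot u_l)^{2K}$ yields
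$$
\frac1{m^2}\sum_{i,l}P_j(u_i\cdot u_l)^2\le C_kd^{-K}.
$$
Bound the top eigenvalue of the Gram matrix of the functions $(\sigma_{u_i})_j$ by its Frobenius norm. This gives $\|b_jh\|_m\le C_kd^{-K/4}s_j\|h\|$ for every $h$ of degree $j>K$.

Apply this inequality to $\bar r_j$ and to its derivatives along the standard rotation generators. The squared norms of those derivatives sum to $\Lambda_j\|\bar r_j\|^2$. Summing over $j>K$ with (11) gives
$$
\|\Delta G_{>K}\|_m+\|\nabla G_{>K}\|_m\le C_kd^{1-K/4}\alpha .
$$

*Step 4: low degrees vanish.* Let $G_{\rm ev}=G_2+G_4+\dots+G_K$, and put $\zeta=C_kd^{1-K/4}\alpha$ with $C_k$ large. By (12) and Step 3,
$$
\|\Delta G_1+\Delta G_{\rm ev}\|_m\le\zeta,\qquad \|\nabla G_1+\nabla G_{\rm ev}\|_m\le\zeta .
$$
The functions $|\Delta G_1|^2$, $|\Delta G_{\rm ev}|^2$, $|\nabla G_1|^2$ and $|\nabla G_{\rm ev}|^2$ are even polynomials of degree at most $2K$. By (11), each is bounded by $9d^2\alpha^2$. By (13), its empirical and uniform means differ by at most $\zeta^2$. Hence
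$$
\|\Delta G_{\rm ev}\|\le\|\Delta G_1\|+3\zeta,\qquad \|\nabla G_1\|\le\|\nabla G_{\rm ev}\|+3\zeta .
$$
On the other hand, $\|\Delta G_1\|\le\sqrt d\,\|\nabla G_1\|$ and $\|\Delta G_{\rm ev}\|\ge\sqrt{2d}\,\|\nabla G_{\rm ev}\|$. Both gradient norms are therefore $O(\zeta)$.

For $1\le j\le k$ with $b_j\ne0$, this gives
$$
\|\bar r_j\|=\|G_j\|/|b_j|\le C_kd^{k/2}\zeta\le C_k\alpha/d .
$$
For large $d$, these degrees contribute at most $\alpha^2/k$ to the risk. The degrees above $k$ contribute at most $\mathcal D(\bar r)/(kd)\le9\alpha^2/k$. The remaining degrees are zero and the odd degrees $j\ge3$, and they contribute at most $R_*$. ∎

## Appendix C: Proof of Theorem 4

The odd part of $f_\theta$ is $\bar u\cdot x/2$, where $\bar u=m^{-1}\sum_iu_i$. For an even target, therefore,
$$
R\ge\frac{|\bar u|^2}4=\frac14\Big(1-\frac1{2m^2}\sum_{i,j}|u_i-u_j|^2\Big). \tag{14}
$$
It suffices to keep the mean squared distance between units at most one. We repeatedly use $\mathbb E[g(u\cdot X)XX^\top]=I/2$, which follows from $g(z)+g(-z)=1$.

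**Confinement.** We use an exponential drift argument as in Hajek (1982). Let $y$ be the first coordinate of one unit. On the source task, expanding (1) shows that $(y^+-y)/\eta$ has uniformly subexponential tails and that $|y^+-y|\le C\eta d\le0.1$. It also gives
$$
\mathbb E(y^+-y)\ge\eta\big(\tfrac A2(1-y^2)-2\big)-C\eta^2d\ge\eta\qquad\text{for }|y|\le0.9 .
$$
Choose $c'>0$ small and let $W=e^{-c'y/\eta}$. Until $y$ first falls below $-0.9$,
$$
\mathbb EW^+\le(1-c'/2)W+e^{-0.8c'/\eta}.
$$
Initially $W\le e^{0.5c'/\eta}$. So that fall occurs by step $n$ with probability at most $(n+1)e^{-0.4c'/\eta}$. At any step with $n\eta\ge3$, the probability that it has not occurred and yet $y<1/2$ is at most $Ce^{-0.3c'/\eta}$.

Take a union bound over units and steps, with the constant $c$ in the theorem sufficiently small. With probability at least $0.999$, all units satisfy $u_{i1}\ge1/2$ from time $3$ to time $T$. The same drift bound gives this deterministically for gradient flow. Source expectations below are restricted to the event that confinement has held since time $3$.

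**Pair distances.** Fix a pair and put $v=u_i-u_j$ and $D=|v|$. Use the notation of Section 4. The gate has total variation at most $2$ in the polar angle. Given $\rho$ and the component of $X$ orthogonal to $\Pi$, the mean of $|g_i-g_j|$ is thus at most $D/2$. Since $\varphi-f_\theta$ is Lipschitz, $|r|$ is bounded by a subgaussian function of these conditioning variables. Hence
$$
\mathbb E\big[(1+|r|+\rho)^4\,|g_i-g_j|\big]\le CD. \tag{15}
$$
With $f_\theta(X)$ in place of $r$, the constant is absolute. Since also $|g_i-g_j|\le\min\{1,D\rho/(2\tau)\}$,
$$
\mathbb E[r^2(g_i-g_j)^2]\le C\min\{D,D^2/\tau\}.
$$

We have $D_+^2\le|w_i-w_j|^2/(|w_i||w_j|)$ and $|w_i|\ge1+\lambda_iu_i\cdot X$. Therefore
$$
D_+^2\le\big|v+\eta r(g_i-g_j)X\big|^2\,\big(1-\eta r\,(g_iu_i+g_ju_j)\cdot X+C\eta^2S^2\big). \tag{16}
$$
On the source task,
$$
\mathbb E[r\,g_i\,u_i\cdot X]=\tfrac A2u_{i1}+O(1),\qquad \mathbb E[r(g_i-g_j)\,v\cdot X]=O(D^2).
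$$
The implied constants are absolute, because the linear label contributes zero to the second expectation. For large $A$ and confined units, (15) and (16) give
$$
\mathbb ED_+^2\le(1-4\eta)D^2+C\eta^2d\min\{D,D^2/\tau\}. \tag{17}
$$
On an arbitrary task, (17) holds with $1+C\eta$ in place of $1-4\eta$.

**Gradient flow and part (a).** The first-order terms of (16) are exactly the derivative of $D^2$ under gradient flow. So $D^2$ decays at rate at least $4$ on the source after time $3$, and it grows at rate at most $C$ on the target. By (14), $t_{\rm rec}\ge cT$.

If $\tau\ge C\eta d$, then (17) gives $\mathbb ED^2\le Ce^{-2T}$ at the switch. On the target, $(1+C\eta)^{-n}$ times the mean squared distance is a supermartingale. Its maximal inequality and (14) prove (a).

**Part (b).** Let $\tau=0$ and $s=D/\eta$. We need three estimates.

1. By (17) and Jensen's inequality, there is $s_1=Cd$ such that $\mathbb E(s_+-s)\le-\eta s$ on the source whenever $s\ge s_1$.
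2. On every task, (15) and (16) give $\mathbb E(s_+-s)\le C\sqrt d\,\eta s$.
3. On the source with $s\le s_1$, we have $\mathbb E[s_+-s;\ g_i=g_j]\le-\eta s$. Indeed, on agreeing inputs the first factor in (16) is $D^2$. By (15), omitting the other inputs changes the mean of the linear term in the second factor by only $O(\eta D)$, and $D\le C\eta d$ is small.

Let $\beta=e^{-2s_1}$ and $V(s)=1-e^{-s}+\beta s$, so that $\beta s\le V(s)\le2s$. A disagreement has probability at most $\eta s/2$, and it raises $1-e^{-s}$ by at most $e^{-s}$. For $s\le s_1$, concavity and estimates 2 and 3 give
$$
\mathbb EV(s_+)-V(s)\le\eta s\big(-\tfrac12e^{-s}+C\beta\sqrt d\big)\le-\beta\eta s .
$$
For $s\ge s_1$, concavity and estimate 1 give the same upper bound $-\beta\eta s$. Thus $\mathbb EV(s_+)\le(1-\beta\eta/2)V(s)$. At the switch,
$$
\mathbb ED\le C\beta^{-1}e^{-\beta T/2}.
$$
By estimate 2, $(1+C\sqrt d\,\eta)^{-n}$ times the mean distance is a supermartingale on the target. Suppose $T\ge\beta^{-2}$. With probability at least $0.99$, the mean distance then stays below $1/2$ for time $c\beta T/\sqrt d$. Distances are at most $2$, so the mean squared distance stays below one. Since $\beta=e^{-\Theta(d)}$, (14) proves (b). ∎
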